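# A short proof of the convergence theorem for the higher order method of Germani, Manes, Palumbo and Sciandrone

Claude

*Autonomous unpublished manuscript*

## Abstract

Germani, Manes, Palumbo and Sciandrone approximate a root of a scalar function $f$ by solving, at each step, a linear system formed from the Taylor coefficients of $f,f^2,\dots,f^n$. Their main theorem states that, for $f$ of class $C^{n+1}$ near a simple root, the method converges locally with rate at least $n+1$, and it gives the asymptotic error constant. A short proof is presented. The coefficient matrix is triangular at the root, and one application of Taylor's formula then gives the error of a step exactly. No matrix factorization, induction, inverse function or differentiation of the iterative function is needed. The original statement also expresses the constant through the $(n+1)$-th derivative of the iterative function. This expression is shown to hold always for the Peano derivative, and for the ordinary derivative whenever it exists, which the hypotheses do not guarantee.

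*Key words:* Nonlinear scalar equations, Higher order methods, Taylor's formula, Asymptotic error constant.

## 1. Introduction

Consider the equation

$$f(x)=0, \tag{1.1}$$

where $f$ is a real function of one real variable with a simple root $x^*$, so that $f(x^*)=0$ and $f^{(1)}(x^*)\neq0$. Throughout, $f^i$ is a power, $f^{(j)}$ is a derivative, and $n\ge1$ is a fixed integer. Put

$$\bar f_n(x)=\begin{bmatrix}f(x)\\ \vdots\\ f^n(x)\end{bmatrix},\qquad 
\mathcal F_n(x)=\left[\bar f_n^{(1)}(x)\quad \frac{\bar f_n^{(2)}(x)}{2!}\quad\cdots\quad\frac{\bar f_n^{(n)}(x)}{n!}\right]. \tag{1.2}$$

The method of Germani, Manes, Palumbo and Sciandrone [4] solves $\mathcal F_n(x_k)y=-\bar f_n(x_k)$ and sets $x_{k+1}=x_k+y_1$. With $e_1^T=[1\ 0\ \cdots\ 0]$, this is the iteration

$$x_{k+1}=\Phi_n(x_k),\qquad \Phi_n(x)=x-e_1^T\mathcal F_n^{-1}(x)\bar f_n(x). \tag{1.3}$$

The cases $n=1$ and $n=2$ are the methods of Newton and Chebyshev.

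For $f$ of class $C^{n+1}$, Theorem 4.1 of [4] asserts local convergence with rate at least $n+1$ and gives the asymptotic error constant. The proof there has two stages. First, three lemmas show that $\mathcal F_n$ is nonsingular, by means of a triangular factorization obtained from a Jordan form. Then $\Phi_n$ is differentiated $n+1$ times, and an induction keeps track of the form of each derivative. For $n\ge2$ this second stage uses derivatives of $f$ of order higher than $n+1$.

The shortest earlier argument of this kind known to us concerns Schröder's method of the first kind [7, 8], and consists in expanding the inverse function $f^{-1}$. A recent version, for $f$ of class $C^{n+1}$, is given by Cima, Gasull, Mañosa and Mañosas [1, Theorem 3]. It can be used to prove the theorem of [4], but one must first show that (1.3) is well defined, then identify it with Schröder's method, and finally translate the error constant into the form stated in [4].

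The proof given here needs neither the identification nor the translation. The first row of $\mathcal F_n^{-1}(x)$ lists the coefficients of a combination of $f,\dots,f^n$ that vanishes at $x^*$ and has no Taylor terms of degree $2,\dots,n$ at $x$. Taylor's formula for this combination is already the error formula, with the constant in the required form. Nonsingularity has to be checked only at the root, where the matrix is triangular.

Cancelling intermediate Taylor terms and reading the error from the remainder is an old idea. For the Halley–Householder family it appears in the determinantal formulas of Kalantari [5] and in the elimination scheme of Foo and Tan [2]. Gerlach [3] applies Newton's method to a modified function whose higher derivatives vanish at the root, whereas here they vanish at the current point. Our contribution is the observation that the matrix in (1.3) performs the whole cancellation by its definition, and the proof that results.

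Section 2 contains the only lemma, section 3 rewrites the algorithm, and section 4 proves the theorem. Section 5, which the proof does not use, discusses regularity and compares the argument with the one based on $f^{-1}$.

## 2. Preliminary results

Two standard forms of Taylor's theorem are used.

*Lagrange form.* If $h$ is of class $C^{n+1}$ on an interval containing $x$ and $t$, then for some $\xi$ between them

$$h(t)=\sum_{j=0}^n\frac{h^{(j)}(x)}{j!}(t-x)^j+\frac{h^{(n+1)}(\xi)}{(n+1)!}(t-x)^{n+1}. \tag{2.1}$$

*Peano form.* The coefficients of an expansion $h(t)=\sum_{j=0}^m a_j(t-x)^j+o(|t-x|^m)$ are unique, and $a_j=h^{(j)}(x)/j!$ for $j\le m$ whenever $h^{(m)}(x)$ exists. Whether or not it exists, $m!\,a_m$ is called the $m$-th *Peano derivative* of $h$ at $x$.

**Lemma 2.1.** *Let $f$ be of class $C^n$ near $x^*$, with $f(x^*)=0$. Then $\mathcal F_n(x^*)$ is upper triangular, with diagonal entries $\big(f^{(1)}(x^*)\big)^i$, $i=1,\dots,n$.*

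**Proof.** Raising $f(t)=(t-x^*)\big(f^{(1)}(x^*)+o(1)\big)$ to the power $i$ gives

$$f^i(t)=\big(f^{(1)}(x^*)\big)^i(t-x^*)^i+o(|t-x^*|^i).$$

Row $i$ of $\mathcal F_n(x^*)$ lists the Taylor coefficients of $f^i$ at $x^*$ of degrees $1,\dots,n$. It therefore begins with $i-1$ zeros, followed by $\big(f^{(1)}(x^*)\big)^i$. ■

**Remark 2.2.** The convergence proof needs nothing more, but the determinant at an arbitrary point $x$ follows at once. By the binomial formula, replacing $f$ with $f-a$, for a constant $a$, adds to each row of $\mathcal F_n$ a combination of the preceding rows. Taking $a=f(x)$ and applying the lemma at $x$ gives

$$\det\mathcal F_n(x)=\big(f^{(1)}(x)\big)^{n(n+1)/2}.$$

This is formula (3.7) of [4], a Wronskian identity usually attributed to Mina [6]. Thus $\Phi_n$ is defined wherever $f^{(1)}\neq0$.

## 3. The higher order algorithm

Let $f$ be of class $C^{n+1}$ near the simple root $x^*$. By Lemma 2.1, $\mathcal F_n(x^*)$ is nonsingular. By continuity there is a compact interval $J$ centered at $x^*$, of positive length, on which $f$ is of class $C^{n+1}$ and the row vector

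$$c(x)=e_1^T\mathcal F_n^{-1}(x)$$

is defined and continuous. For fixed $x\in J$, consider the scalar function

$$u(t)=c(x)\,\bar f_n(t),\qquad t\in J.$$

From $\bar f_n(x^*)=0$ and from (1.3),

$$u(x^*)=0,\qquad u(x)=x-\Phi_n(x). \tag{3.1}$$

Reading the identity $c(x)\mathcal F_n(x)=e_1^T$ column by column gives

$$u^{(1)}(x)=1,\qquad u^{(j)}(x)=0\quad(2\le j\le n). \tag{3.2}$$

A step of the algorithm is therefore a Newton step for $u$, a function that vanishes at $x^*$ and whose Taylor polynomial of degree $n$ at $x$ is affine.

## 4. Convergence results

The following is Theorem 4.1 of [4], with the sign of the constant included and the meaning of $\Phi_n^{(n+1)}(x^*)$ made explicit.

**Theorem 4.1.** *Let $f$ be of class $C^{n+1}$ near $x^*$, with $f(x^*)=0$ and $f^{(1)}(x^*)\neq0$. Put*

$$\phi_n(x)=\frac1{n!}\,e_1^T\mathcal F_n^{-1}(x)\bar f_n^{(n+1)}(x),\qquad K=(-1)^{n+1}\frac{\phi_n(x^*)}{n+1}.$$

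*(i) The point $x^*$ is a point of attraction of (1.3), and the convergence rate is at least $n+1$. That is, there are $\delta>0$ and $M\ge0$ such that, if $|x_0-x^*|\le\delta$, the iterates are defined, converge to $x^*$ and satisfy $|x_{k+1}-x^*|\le M|x_k-x^*|^{n+1}$.*

*(ii) The asymptotic error constant is $|K|=|\phi_n(x^*)|/(n+1)$. More precisely,*

$$\lim_{x\to x^*}\frac{\Phi_n(x)-x^*}{(x-x^*)^{n+1}}=K. \tag{4.1}$$

*(iii) The identity $\Phi_n^{(n+1)}(x^*)/(n+1)!=K$ holds for the Peano derivative, which always exists. It holds for the ordinary derivative whenever that exists.*

**Proof.** Fix $x\in J$ and apply (2.1) to $u$ with $t=x^*$. By (3.1) and (3.2),

$$0=\big(x-\Phi_n(x)\big)+(x^*-x)+\frac{u^{(n+1)}(\xi)}{(n+1)!}(x^*-x)^{n+1}$$

for some $\xi$ between $x$ and $x^*$. In other words,

$$\boxed{\;\Phi_n(x)-x^*=\frac{c(x)\,\bar f_n^{(n+1)}(\xi)}{(n+1)!}\,(x^*-x)^{n+1}.\;} \tag{4.2}$$

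The fraction in (4.2) is a continuous function of $(x,\xi)\in J\times J$. Let $M$ bound its absolute value, and choose $\delta>0$ with $[x^*-\delta,x^*+\delta]\subset J$ and $M\delta^n\le\frac12$. For $|x-x^*|\le\delta$,

$$|\Phi_n(x)-x^*|\le M|x-x^*|^{n+1}\le\tfrac12|x-x^*|,$$

which proves (i).

As $x\to x^*$, also $\xi\to x^*$, so the fraction tends to $\phi_n(x^*)/(n+1)$. This proves (ii).

Finally, $\Phi_n(x^*)=x^*$ and (4.1) give $\Phi_n(x)=x^*+K(x-x^*)^{n+1}+o(|x-x^*|^{n+1})$. Hence (iii) follows from the Peano form of Taylor's theorem. ■

## 5. Regularity issues and comparison

The ordinary derivative in part (iii) exists if, for instance, $f$ is of class $C^{2n+1}$, since $\Phi_n$ involves only $n$ derivatives of $f$. It may fail to exist under the hypotheses of the theorem, so the distinction made in (iii) cannot be dropped.

**Example 5.1.** Take $n=2$ and $x^*=0$. Choose $f$ with $f(0)=0$, $f^{(1)}(0)=1$ and $f^{(3)}$ continuous but nowhere differentiable. Solving the $2\times2$ system gives

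$$\Phi_2=x-\frac{f}{f^{(1)}}-\frac{f^{(2)}f^2}{2\big(f^{(1)}\big)^3}.$$

On a punctured neighborhood of $0$, therefore,

$$f^{(2)}=\frac{2\big(f^{(1)}\big)^3}{f^2}\left(x-\frac f{f^{(1)}}-\Phi_2\right).$$

Both $f$ and $f^{(1)}$ are of class $C^2$. If $\Phi_2$ were twice differentiable at a point of this set, $f^{(2)}$ would be too, contrary to the choice of $f$. So $\Phi_2^{(2)}$ exists nowhere on the set, and the ordinary derivative $\Phi_2^{(3)}(0)$ does not exist. Theorem 4.1 nevertheless applies to $f$.

**Remark 5.2.** For comparison, here is the route through the local inverse $g=f^{-1}$, which is of class $C^{n+1}$. Write $u=P\circ f$, where $P(s)=\sum_{i=1}^n c_i(x)s^i$. By (3.1) and (3.2), $u(t)+\Phi_n(x)=t+o(|t-x|^n)$. For $x$ near $x^*$, the substitution $t=g(s)$ shows that $P+\Phi_n(x)$ is the Taylor polynomial of degree $n$ of $g$ at $f(x)$. Evaluating it at $s=0$ gives

$$\Phi_n(x)=\sum_{j=0}^n\frac{g^{(j)}(f(x))}{j!}\big(-f(x)\big)^j,$$

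which is Schröder's iteration. The argument of [1, Theorem 3] now applies Taylor's formula to $g$ and the mean value theorem to $f$. It yields the error constant $\big|g^{(n+1)}(0)\big(f^{(1)}(x^*)\big)^{n+1}\big|/(n+1)!$, which must still be converted into $|\phi_n(x^*)|/(n+1)$.

This identification, the shortest we know, starts from Lemma 2.1, (3.1) and (3.2). Section 4 shows that these facts already give the theorem after one use of Taylor's formula. The inverse function, the identification, the additional use of the mean value theorem and the conversion of the constant are all avoided.

## 6. Conclusions

For a function of class $C^{n+1}$ near a simple root, the convergence theorem of [4] follows from two facts: $\mathcal F_n$ is triangular at the root, and the first row of its inverse cancels the Taylor terms of degrees $2,\dots,n$. Together they give the exact error formula (4.2). Local convergence, the rate and the asymptotic error constant are all read from this formula, with no smoothness beyond that assumed in the statement.
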